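# The Number of Evaluations Needed to Find the Deviation of an Empirical Distribution Function

Claude

*Autonomous unpublished manuscript*

If $F_n$ is the empirical distribution function of $n$ points in $R^d$, with $d$ fixed, how many values of a distribution function $F$ must be consulted to find $\sup_x|F_n(x)-F(x)|$ exactly and with certainty? For an i.i.d. sample from $F$, it is shown that $O(n^{1/2}(\log n)^{6d})$ values suffice on average, whatever $F$ is, and that order $n^{1/2}(\log n)^{d-1}$ are needed when $F$ is uniform on the cube. For $d\ge2$, and up to powers of $\log n$, the least favourable case takes $n^{\lfloor d/2\rfloor}$ values if the sample is i.i.d. from an arbitrary other law. It takes $n^{d-1}$ values if the observations are independent but not identically distributed, with average distribution function $F$.

*Key words and phrases:* Empirical distribution function, Kolmogorov–Smirnov statistic, near-maximizers, query complexity.

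## 1. Introduction

Let $X_1,\dots,X_n$ be random vectors in $R^d$ with empirical distribution function $F_n$. Let $F$ be the distribution function of a probability measure $\mu$, and put

$$D_n=\sup_x|F_n(x)-F(x)|.\tag{1.1}$$

Throughout, $L=\log n$, the letters $c,C,C_1,\dots$ denote positive constants depending only on $d$, and $n$ exceeds such a constant. For an i.i.d. sample from $F$, the inequality of Kiefer and Wolfowitz [1] gives

$$P\{D_n\le Cn^{-1/2}\}\ge 1/2.\tag{1.2}$$

Singh [2] sought an explicit tail bound by inspecting $F_n-F$ along the diagonal of a grid. Devroye [3] observed that the diagonal is not enough. He used instead the $n^d$ points formed by recombining the coordinates of the observations, in an argument that also covers non-identically distributed $X_i$. We ask how much of this grid is needed: how many values of $F$, each usually a $d$-fold integral, must one know in order to know $D_n$?

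A *half-line* is one of $\emptyset$, $(-\infty,u)$, $(-\infty,u]$, $R$, and an *orthant* is a product of $d$ half-lines. A procedure sees the data and asks successively for the values $\mu(A)$ of orthants $A$ of its choice. Let $T$ be the number of these *evaluations*. The procedure is *exact* if it returns $D_n$ for every $F$ and all data.

We show that there is an exact procedure which, for every $F$ and for i.i.d. $X_i$ from $F$, has

$$ET\le Cn^{1/2}L^{6d}.\tag{1.3}$$

Under the same sampling, every exact procedure has

$$ET\ge cn^{1/2}\ \text{ if $F$ is continuous},\qquad ET\ge cn^{1/2}L^{d-1}\ \text{ if $F$ is uniform on }[0,1]^d.\tag{1.4}$$

Nearly all of this cost is the price of certainty. There is a procedure that always has

$$T\le CL^{8d^2}\tag{1.5}$$

and that, for every $F$ and for i.i.d. $X_i$ from $F$, returns $D_n$ with probability at least $1-n^{-2d}$.

Both upper bounds come from a distribution-free description of the near-maximizers. Let the $X_i$ be i.i.d. from any $F$, with empirical measure $\mu_n$. With probability at least $1-n^{-2d}$, there is for every $t\ge L$ a family $\mathcal B_t$ of at most $CL^{2d}$ orthants such that, for every orthant $A$,

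$$|\mu_n(A)-\mu(A)|\ge D_n-\frac tn\quad\Longrightarrow\quad A\subset B\ \text{ and }\ \mu(B\setminus A)\le \frac{Ct^2L^{d-1}}n\ \text{ for some }B\in\mathcal B_t.\tag{1.6}$$

The answer changes with the sampling model. Let $d\ge2$, and take infima over exact procedures. If the $X_i$ are i.i.d. from a distribution function $G$ that need not equal $F$, then

$$c(n/L)^{\lfloor d/2\rfloor}\le\inf\ \sup_{F,G}\ ET\le Cn^{\lfloor d/2\rfloor}L^{8d^2}.\tag{1.7}$$

If, as in [2, 3], the $X_i$ are independent and $F(x)=n^{-1}\sum_iP\{X_i\le x\}$, then

$$cn^{d-1}\le\inf\ \sup\ ET\le Cn^{d-1}L^2,\tag{1.8}$$

where the supremum is over all laws of the $X_i$. The upper bound in (1.8) in fact holds for every $F$ and all data. Thus dropping identical distributions costs nothing in Devroye's inequality, but raises the exponent here from $1/2$ to $d-1$. Running our three exact procedures side by side gives a single procedure that meets the upper bounds in (1.3), (1.7) and (1.8).

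For general $F$, the exact methods known to us use the whole grid or its critical points, which can still number of order $n^d$; see [4]. For uniform $F$, Dobkin *et al.* [5] compute $D_n$ in $O(n^{1+d/2})$ steps by exploiting the product form of $F$. Time $n^{o(d)}$ for arbitrary data would contradict the exponential time hypothesis [6]. Approximate values are studied in [7, 8].

The closest precedents for (1.3)–(1.5) are one-dimensional. Odlyzko [9] shows that finding the maximum of a simple random walk with certainty takes order $n^{1/2}$ probes on average. Grill *et al.* [10] approximate the maximum of a Brownian path with polylogarithmically many probes. What is new in (1.3) is that the exponent $1/2$ survives in every dimension and for every dependence structure. We do not determine the best powers of $L$, and our constants are too large for practical use.

## 2. Proofs

Put $\lambda=n\mu$, let $N(B)$ be the number of observations in $B$, and let $\Delta=N-\lambda$. Then $M=nD_n$ is the supremum of $|\Delta|$ over all orthants.

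For each $j$, arrange the distinct half-lines among $\emptyset$, $R$, $(-\infty,X_{ij})$, $(-\infty,X_{ij}]$, $1\le i\le n$, as $H_j(0)\subset\dots\subset H_j(m_j)$. Thus $m_j\le2n+1$. The *grid* is $\Gamma=\prod_j\{0,\dots,m_j\}$. For $x\in\Gamma$ write $A_x=\prod_jH_j(x_j)$ and $\Delta(x)=\Delta(A_x)$. Every orthant lies between two of the $A_x$ that hold the same observations, so $M=\max_\Gamma|\Delta(x)|$. Our procedures evaluate only the $A_x$, and none of them twice. We write $x[j,v]$ for $x$ with its $j$th coordinate replaced by $v$.

A *box* is a product of intervals. The difference of two nested orthants is a disjoint union of at most $d$ boxes. A *grid box* is a product of sets $H_j(v_j)\setminus H_j(u_j)$, and its measure costs $2^d$ evaluations. It is *dyadic* if each $(u_j,v_j]$ has the form $(k2^i,(k+1)2^i]$. Put $\ell=\lceil\log_2(4n+2)\rceil$. A point lies in at most $\ell^d$ dyadic boxes, and a grid box is a disjoint union of at most $(2\ell)^d$ of them.

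*Proof of* (1.6). Let $\lambda_j$ be the $j$th marginal of $\lambda$. For $k=0,\dots,n$, let $Q_j(k)$ be the largest half-line of $\lambda_j$-mass at most $k$, so that $Q_j(n)=R$. Any half-line can be enlarged to some $Q_j(k)$ by adding mass at most 1. Likewise, losing mass at most 1, it can be shrunk to the smallest half-line of mass at least $k$, for some $k$.

Every box therefore lies between two members of a fixed family of at most $(2n+2)^{2d}$ boxes, with masses within $2d$ of its own. By Bernstein's inequality, with probability at least $1-n^{-2d}/2$, all boxes $K$ satisfy

$$|\Delta(K)|\le C_1\left(\sqrt{L\min(\lambda(K),N(K))}+L\right),\qquad C_1\ge1.\tag{2.1}$$

The version with $N(K)$ follows from that with $\lambda(K)$, which implies $\lambda(K)\le2N(K)+CL$.

For $z\in\{0,\dots,n\}^d$ put $B_z=\prod_jQ_j(z_j)$. We claim that, with probability at least $1-n^{-2d}/2$, there is for every $j$ and every integer $t\ge1$ a set $Z_j(t)\subset\{0,\dots,n\}$ of at most $CL^2$ elements such that

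$$|\Delta(B_z)|\ge M-t\quad\Longrightarrow\quad\lambda(B_{z[j,v]}\setminus B_z)<C_2t^2\ \text{ for some }v\in Z_j(t),\ v\ge z_j.\tag{2.2}$$

Here $C_2\ge1$ is chosen by the Berry–Esseen theorem, so that a centred Poisson variable of variance at least $C_2t^2$ exceeds $2t$, and falls below $-2t$, each with probability at least $1/3$. For $t>n$ the set $\{n\}$ will do.

Fix $j$, $t\le n$, a sign $\sigma$ and a level $h\in\{0,\dots,n\}$. For the moment let $N$ be a Poisson process of intensity $\lambda$. Let $e(z)$ be the least $v>z_j$ with $\lambda(B_{z[j,v]}\setminus B_z)\ge C_2t^2$. Call $z$ *high* if $e(z)$ exists and $\sigma\Delta(B_z)\ge h-2t$, and attach to $z$ the interval $[z_j,e(z))$. Consider the event that $\sigma\Delta(B_z)\le h$ for all $z$ and that some $k$ high points have pairwise disjoint intervals.

These points are chosen with hindsight. To remove the hindsight, we sort intervals by length, as in online scheduling [11]. Class $i$ consists of the lengths in $[2^i,2^{i+1})$, and there are at most $\ell$ classes. Fix a class and reveal the process on $\{y_j\in Q_j(s)\}$ for $s=0,1,\dots$. At the first $s$ for which some high $z$ of this class has $z_j=s$, select one such $z$ by a fixed rule. Resume the search at $s=e(z)$, and repeat.

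Given what was revealed when $z$ was selected, $\Delta(B_{z[j,e(z)]}\setminus B_z)$ is a centred Poisson variable of variance at least $C_2t^2$. Hence $\sigma\Delta(B_{z[j,e(z)]})>h$ with conditional probability at least $1/3$, and the outcome is known by the next selection. The probability of making $r$ selections without exceeding $h$ is thus at most $(2/3)^r$.

Every high point of the class has its $j$th coordinate in a selected interval. A selected interval contains at most two left ends of pairwise disjoint intervals of that class. On the event in question, some class therefore has at least $k/(2\ell)$ selections, and the event has probability at most $\ell(2/3)^{k/(2\ell)}$.

Conditioning on $N(R^d)=n$ returns us to the sample and multiplies probabilities by at most $3\sqrt n$. Take $k=\lceil CL^2\rceil$ with $C$ large, sum over $j,t,\sigma,h$, and apply the result with $h=\lceil M\rceil$. With the required probability, no $k$ high points have disjoint intervals. A family of integer intervals without $k$ disjoint members is pierced by fewer than $k$ integers. Let $Z_j(t)$ consist of these integers for both signs, together with $n$, which serves when $e(z)$ does not exist. Since $M-t\ge h-2t$, this proves (2.2).

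Let $\mathcal E$ be the event that (2.1) and (2.2) hold. Suppose that $\mathcal E$ occurs, $t\ge L$ and $|\Delta(A)|\ge M-t$. Enlarge $A$ to some $B_z$ by adding mass at most $d$. By (2.1), $|\Delta(B_z)|\ge M-t_1$ with $t_1=\lceil Ct\rceil$.

Use (2.2) to raise $z_1$ into $Z_1(t_1)$. This adds a box of mass less than $C_2t_1^2$, so by (2.1) the new orthant has $|\Delta|\ge M-t_2$ with $t_2=\lceil Ct_1\sqrt L\rceil$. Continue through the coordinates, with $t_j\le CtL^{(j-1)/2}$. We reach an orthant indexed by $\prod_jZ_j(t_j)$, having added $\lambda$-mass at most $Ct^2L^{d-1}$. These orthants form $\mathcal B_t$. Q.E.D.

*Proof of* (1.3) *and* (1.5). The procedure maintains a partition of each $\{0,\dots,m_j\}$ into intervals, called *blocks*. A *cell* is a product of blocks, written $[a,b]$ with $a,b\in\Gamma$. Its $j$th *slab* is the grid box $A_b\setminus A_{b[j,a_j]}$. Some cells are *live*.

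There is one stage for each power of four $w$, from the least one exceeding $n$ down to 1. At the start of stage $w$ the following invariant holds:

*Every slab of a live cell holds fewer than $w$ observations, and some live cell contains a maximizer of $|\Delta|$.*

Initially $\Gamma$ is the only cell, and it is live. In each stage, evaluate the *score* $s=\max(\Delta(a),-\Delta(b))$ of every live cell. Let $s^*\le M$ be the largest score. If $w=1$, the slabs hold no observations, so $\Delta$ is nonincreasing on each live cell and $M=s^*$. Otherwise put $\beta=2C_1L\sqrt w$ and $\omega=d(2\ell)^d\beta$, and proceed as follows.

(a) *Check.* Evaluate $\Delta(K)$ for every dyadic box $K$ that lies in a slab of a live cell and has $N(K)>\beta$. If some $\Delta(K)>\beta$, abandon the search and evaluate the whole grid.

(b) *Discard* the live cells with $s+\omega<s^*$.

(c) *Refine.* Let $U_j$ be the union of the $j$th slabs of the surviving cells. Split each block of coordinate $j$, from left to right, into longest possible pieces $[u,v]$ such that fewer than $w/4$ observations in $U_j$ have $j$th coordinate in $H_j(v)\setminus H_j(u)$. The new live cells are those inside surviving cells.

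Suppose that the check succeeds. A dyadic box with $N(K)\le\beta$ has $\Delta(K)\le\beta$ automatically. So every grid box in a slab of a live cell has $\Delta\le(2\ell)^d\beta$. If $x\le x'$ lie in a live cell, then $A_{x'}\setminus A_x$ is a disjoint union of at most $d$ such boxes, whence $\Delta(x')-\Delta(x)\le\omega$. Taking $x=a$, and then $x'=b$, gives

$$|\Delta|\le s+\omega\quad\text{throughout the cell}.\tag{2.3}$$

A cell containing a maximizer therefore survives (b). The $j$th slab of a new live cell lies in that of its parent, so (c) restores the invariant with $w/4$. The procedure is exact.

Now assume $\mathcal E$. By (2.1), every box in a slab of a live cell has $|\Delta|\le\beta$. All checks therefore succeed, and $|\Delta(b)|\ge s-\omega$ for each live cell. By (2.3), $s^*\ge M-\omega$, so a surviving cell has $|\Delta(b)|\ge M-3\omega$.

Apply (1.6) with $t=3\omega\le CL^{d+1}\sqrt w$, and use (2.1) to pass from $\lambda$ to $N$. We obtain $B\in\mathcal B_t$ with $A_b\subset B$ and $N(B\setminus A_b)\le CL^{3d+1}w$. The $j$th slab of the cell lies in the set

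$$B\cap\{y:\ y_j\notin H_j(a_j)\},$$

which holds at most $CL^{3d+1}w+w$ observations. For fixed $B$ and $j$ these sets are nested. Summing over $B\in\mathcal B_t$ gives

$$N(U_j)\le CL^{5d+1}w.\tag{2.4}$$

If a piece $[u,v]$ in (c) stops before the end of its block, then at least $w/4$ observations in $U_j$ have $j$th coordinate in $H_j(v+1)\setminus H_j(u)$. These sets are disjoint for different pieces. By (2.4), each stage adds at most $CL^{5d+1}$ blocks per coordinate. So there are never more than $CL^{d(5d+2)}$ cells, and all the scores together cost at most $CL^{8d^2}$ evaluations. Omitting (a), and stopping if this budget is exceeded, proves (1.5).

A box checked in stage $w$ holds more than $\beta$ observations and lies in the union of the sets $U_j$ from the preceding stage. Each observation lies in at most $\ell^d$ dyadic boxes. By (2.4), the number of boxes checked is at most

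$$C\ell^dL^{5d+1}w/\beta\le CL^{6d}\sqrt w.$$

This also holds in the first stage, where $n<w$. Summing over $w$ gives $T\le Cn^{1/2}L^{6d}$ on $\mathcal E$. Since $T\le(2n+2)^d$ always, and $P(\mathcal E^c)\le n^{-2d}$, (1.3) follows. Q.E.D.

*Proof of* (1.4). Fix the data, and let $A_1,\dots,A_T$ be the orthants evaluated by an exact procedure. Any probability measure that agrees with $\mu$ on them must give the same $D_n$. Two such measures therefore differ by at most $2D_n$ on every orthant.

Let $F$ be continuous. The endpoints of the first factors of the $A_i$ cut the line into at most $T+1$ open intervals. One of them has mass at least $1/(T+1)$ under the first marginal. Choose $u<v$ in it, and move the first coordinate of all this mass either to $u$ or to $v$. Both resulting measures agree with $\mu$ on the $A_i$, and they differ by at least $1/(T+1)$ on $(-\infty,u]\times R^{d-1}$. Thus $T+1\ge1/(2D_n)$, and (1.2) gives the first inequality.

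For uniform $F$ we use an entropy argument from the theory of widths; see [12]. Let $V\subset L^1([0,1]^d)$ be spanned by 1 and the indicators of the $A_i$. For $k\in\{1,2,\dots\}^d$ put

$$\phi_k(y)=\prod_j\sqrt2\cos\big((k_j-\tfrac12)\pi y_j\big),\qquad\tau_k=\prod_j\big((k_j-\tfrac12)\pi\big)^{-1}.$$

The $\phi_k$ form an orthonormal basis. The operator $Jf(x)=\int_{[0,x]}f$ maps $\phi_k$ to $\tau_k\psi_k$, where the $\psi_k$, defined with sines, are also orthonormal. The number of $k$ with $\prod k_j\le r$ has order $r(\log r)^{d-1}$. Hence for each $m\ge2$ there is a set $\mathcal K$ of $m$ indices on which $\tau_k\ge c(\log m)^{d-1}/m$.

Let $g=m^{-1/2}\sum_{\mathcal K}\gamma_k\phi_k$, with independent standard normal $\gamma_k$. Since $\phi_k^2\le2^d$, we have $E\|g\|_1\ge(2/\pi)^{1/2}2^{-d/2}$. Call this number $4c_0$. For fixed $v$, symmetry and convexity give $E\|g-v\|_1\ge4c_0$. Moreover $\|g-v\|_1$ is $m^{-1/2}$-Lipschitz in the $\gamma_k$, so Gaussian concentration gives

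$$P\{\|g-v\|_1\le2c_0\}\le e^{-2c_0^2m}.$$

The ball of radius 3 in $V$ has a $c_0$-net of at most $(1+6/c_0)^{T+1}$ points, and $P\{\|g\|_2\le2\}\ge3/4$. Take $m=C(T+1)$ with $C$ a large integer. Then some realization has $\|g\|_2\le2$ and $L^1$-distance more than $c_0$ from $V$.

By the Hahn–Banach theorem, there is an $f$ with $|f|\le1$ that annihilates $V$ and has $\int fg\ge c_0$. The probability density $1+f$ agrees with $\mu$ on the $A_i$. Therefore

$$2D_n\ge\|Jf\|_2\ge\min_{\mathcal K}\tau_k\,\Big(\sum_{\mathcal K}\langle f,\phi_k\rangle^2\Big)^{1/2}\ge c(\log m)^{d-1}/m.$$

On the event in (1.2) this forces $m\ge cn^{1/2}$, and then $m\ge cn^{1/2}L^{d-1}$. Q.E.D.

*Proof of* (1.7). We first prove the upper bound. Call an orthant *maximal* for a finite family of points if every larger orthant holds more of them, and *minimal* if every smaller one holds fewer. Call it *extremal* in either case. The extremal orthants of the sample are among the $A_x$, and both $\max\Delta$ and $\min\Delta$ are attained at extremal orthants.

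Evaluate the inclusion-maximal dyadic boxes. Whenever a box has $\lambda$-mass above $(2\ell)^{-d}$, evaluate also the boxes obtained by halving one of its sides. This finds all dyadic boxes of such mass. There are at most $n\ell^d(2\ell)^d$ of them, so the cost is at most $CnL^{2d}$. Every $\Delta(x)$ is now known to within 1.

For each sign $\sigma$, evaluate the extremal orthants whose approximate value of $\sigma\Delta$ is within 2 of the largest approximate value. This determines $M$, and all these orthants satisfy

$$\sigma\Delta(A)\ge\max\sigma\Delta-4.\tag{2.5}$$

We bound their expected number by perturbing the sample, in the spirit of the isolation lemma [13].

Draw $Y_1,\dots,Y_{2n}$ independently from $G$, regard the sample as a uniformly chosen half of them, and condition on the $Y_i$. Orthants extremal for the sample are extremal for the $Y_i$. For the rest of the upper bound, $\Gamma$, $A_x$ and "extremal" refer to the $Y_i$, and $|B|$ is the number of $Y_i$ in $B$.

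First we show that, for any orthant $B$ and integer $r\ge1$,

$$\#\{A\text{ extremal}:\ |A\,\triangle\,B|\le r\}\le Cr^dn^{\lfloor d/2\rfloor}.\tag{2.6}$$

We use the known fact [14] that $m\ge1$ points in $R^d$ have at most $Cm^{\lfloor d/2\rfloor}$ maximal orthants containing none of them. Ties are harmless, since separating tied coordinates does not lower this number.

The maximality of an orthant is witnessed by at most $d$ points outside it, one on each finite face. Following Clarkson and Shor [15], keep each point with probability $1/(q+1)$. A maximal orthant holding at most $q$ points then becomes maximal and empty with probability at least $e^{-1}(q+1)^{-d}$. So any family of at most $2n$ points has at most $Cq^dn^{\lfloor d/2\rfloor}$ such orthants, for $q\ge1$.

Apply this to the family consisting of the $Y_i$ outside $B$, together with those $Y_i\in B$ for which, for some $j$, at most $r$ points of $B$ have $j$th coordinate $\ge Y_{ij}$. There are at most $dr$ points of the second kind. If $|A\triangle B|\le r$, this family includes every $Y_i$ outside $A$, and at most $(d+1)r$ of its members lie in $A$. This proves (2.6) for maximal orthants. Distinct minimal orthants hold distinct sets of points, each of which is also cut out by a maximal orthant. Thus (2.6) follows.

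For $x\in\Gamma$, let $x^\uparrow$ be the set of grid points obtained by rounding each $x_j$ up to a multiple of some $2^{i_j}$, $0\le i_j\le\ell$. Define $x^\downarrow$ by rounding down. Each set has at most $(\ell+1)^d$ elements. If $x\le x'$, some $z\in x^\uparrow\cap(x')^\downarrow$ satisfies $x\le z\le x'$: take the integer in $[x_j,x_j']$ divisible by the highest power of two, or 0 if $x_j=0$.

Put $\rho=\ell^{d+4}$. To each extremal $A$ we attach *test sets* of $\rho$ points each.

- If $|A|\ge\rho$, let $I_j$ consist of $\rho$ points of $A$ with the largest $j$th coordinates, and let $u_j$ be the least of these coordinates. Define $x^-$ by $A_{x^-}=\prod_j(-\infty,u_j]$. If $|A|<\rho$, there are no $I_j$ and $x^-=0$. In both cases $|A\setminus A_{x^-}|\le d\rho$.
- For each $z\in(x^-)^\uparrow$ with $|A_z\setminus A|\ge\rho$, let $O_z$ consist of $\rho$ points of $A_z\setminus A$.

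There are at most $k=(d+(\ell+1)^d)\rho$ test points. Say that $x\in\Gamma$ *passes for* $A$ if $A_x$ meets every $I_j$ and contains no $O_z$ entirely.

If $x$ passes, then $x^-\le x$, so some $z\in(x^-)^\uparrow\cap x^\downarrow$ lies between them. Since $A_z\subset A_x$, no $O_z$ can have been defined for this $z$. Hence $|A\triangle A_z|\le(d+1)\rho$. By (2.6), any given $x$ passes for at most

$$W=C\ell^d\rho^dn^{\lfloor d/2\rfloor}$$

extremal orthants.

Let $\xi_1,\dots,\xi_{2n}$ be independent fair bits with sum $S(\xi)$, and put $\Delta_\xi(B)=\sum_i\xi_iI_{\{Y_i\in B\}}-\lambda(B)$. Given $S(\xi)=n$, this is distributed as $\Delta$. Let $x^*(\xi)$ maximize $\sigma\Delta_\xi$ over $\Gamma$, with ties broken by a fixed rule.

Fix $A$. If $\sigma=1$, the *favourable* value of a test bit is 1 inside $A$ and 0 outside. If $\sigma=-1$, it is the reverse. Form $\xi'$ by resetting each test bit to its favourable value, independently with probability $\theta=C_3L/\rho$. Each test bit changes with probability $\theta/2$. For large $C_3$, every test set sees at least five changes, except with probability $n^{-2d}$.

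A change at a point of $A\triangle A_x$ lowers $\sigma\Delta_\xi(A_x)-\sigma\Delta_\xi(A)$ by 1, and other changes leave this difference alone. If $x$ fails for $A$, then $A\triangle A_x$ contains a whole test set. So if $A$ satisfies (2.5) for $\xi$ and every test set sees five changes, $x^*(\xi')$ passes for $A$.

The likelihood ratio of $\xi'$ to $\xi$ is $\prod(1+\theta\epsilon_i)\le\exp(\theta\sum\epsilon_i)$. Here $i$ runs over the test bits, and $\epsilon_i=\pm1$ according as the bit is favourable or not. Under the law of $\xi'$ the $\epsilon_i$ are independent with mean $\theta$, and $k\theta^2\le CL^{-2}$. By Hoeffding's inequality the ratio is at most $e$, except with probability $n^{-2d}$. Consequently

$$P\{A\text{ satisfies (2.5) for }\xi,\ S(\xi)=n\}\le e\,P\{x^*(\xi)\text{ passes for }A,\ |S(\xi)-n|\le k\}+2n^{-2d}.$$

Sum over the at most $(4n+2)^d$ extremal orthants. Then divide by $P\{S(\xi)=n\}$, which is the largest point probability of $S(\xi)$ and is at least $cn^{-1/2}$. The expected number of extremal orthants satisfying (2.5) is at most

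$$e(2k+1)W+C\le Cn^{\lfloor d/2\rfloor}L^{d^2+7d+4}.$$

This gives the upper bound.

The lower bound rests on the following observation, which we shall use twice.

*Suppose that $|\Delta|$ attains its maximum at orthants with $q$ distinct finite vertices, and that near each of these vertices $\mu$ dominates a positive multiple of Lebesgue measure. Then every exact procedure has $T\ge q$.*

Indeed, take disjoint small balls about the vertices, and suppose that one of them contains no vertex of an evaluated orthant. Let $\phi$ be smooth, supported in that ball, and equal to 1 at its centre. For small $\epsilon$, adding the density $\pm\epsilon\,\partial_1\cdots\partial_d\phi$ to $\mu$ gives a probability measure. The mass of an orthant with vertex $x$ changes by $\pm\epsilon\phi(x)$, and orthants with a factor $R$ are unaffected. No answer changes, yet one of the two signs increases $D_n$. This contradicts exactness.

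As in [14], we place staircases in orthogonal planes. For $1\le i\le\lfloor d/2\rfloor$ and $0\le s\le m$, take the point whose coordinates $2i-1$ and $2i$ are $2^{-1-s}$ and $2^{-1-m+s}$, the others being 0. If $d$ is odd, add the point $(0,\dots,0,1/2)$. Let $G$ be uniform on these points, with $m=\lfloor cn/L\rfloor$ so small that all of them are observed with probability at least $1/2$. Let $\mu$ put mass $1-1/(2n)$ at $(-1,\dots,-1)$ and spread the rest uniformly over $[0,1]^d$.

Suppose that all the points are observed. An orthant holding an observation has $|\mu_n-\mu|\le1-1/n$. So $D_n$ is attained at the empty orthants that cover the largest volume of the cube. In each plane, every maximal empty quadrant that meets the open unit square covers area $2^{-1-m}$, and $m$ of these quadrants have their vertex inside the square. The observation applies with $q=m^{\lfloor d/2\rfloor}$. Q.E.D.

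*Proof of* (1.8). For the upper bound we use a monotonicity familiar from matrix searching [16] and from the planar algorithm in [5]. Fix a sign $\sigma$ and the indices $x_3,\dots,x_d$, and regard $\Delta$ as an array $\Delta(u,v)$. It suffices to maximize $\sigma\Delta(u,v)$ with $CnL^2$ evaluations.

For an interval of rows $I=[u_0,u_1]$, put $g_I(v)=\max_{u\in I}\sigma\Delta(u,v)$. We find recursively, for every $v$, a row attaining $g_I(v)$. A single row needs no evaluation. Otherwise split $I$ into a lower half $I'$ and an upper half $I''$, and treat these first.

Let $n_I$ be the number of observations with first coordinate in $H_1(u_1)\setminus H_1(u_0)$. Their second coordinates cut the range of $v$ into at most $n_I+1$ intervals. On each of these, for $u<u'$ in $I$, the difference $\Delta(u',v)-\Delta(u,v)$ is nonincreasing in $v$, because the count is constant and the mass grows. Hence

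$$g_{I''}(v)-g_{I'}(v)=\max_{u'\in I''}\min_{u\in I'}\sigma\big(\Delta(u',v)-\Delta(u,v)\big)$$

is monotone on each interval. One value of it costs two evaluations, since the maximizing rows of the two halves are known. Bisection locates all its sign changes with $C(n_I+1)L$ evaluations, and this gives the maximizing rows for $I$.

At each of the at most $\ell$ levels of the recursion, the $n_I$ sum to at most $n$. One last evaluation per column gives the maximum. The total is at most $CnL^2$, as required.

For the lower bound, write $n=n_1+\dots+n_d$ with $|n_j-n/d|<1$. Let $p_1,\dots,p_n$ be the points $se_j$, $1\le s\le n_j$, $1\le j\le d$, where the $e_j$ are the unit vectors. Let $\Phi$ be their empirical distribution function. Let $\Psi$ be the distribution function of the product law supported on $\Pi=\prod_j[0,n_j]$ for which

$$\Psi(x)=\prod_j\exp\big(2(x_j-n_j)/n\big),\qquad x\in\Pi.$$

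This law has a positive continuous density in the interior of $\Pi$, and $\Phi(x)=\sum_j\lfloor x_j\rfloor/n$ on $\Pi$.

The concave function $f(u)=u-e^{2(u-1)}$ has minimum $-e^{-2}$ on $[0,1]$. Its maximum is $(1-\log2)/2>e^{-2}$, attained at $u=1-(\log2)/2$. On $\Pi$ we have

$$-e^{-2}-d/n\le\Phi(x)-\Psi(x)\le f\Big(\sum_j\lfloor x_j\rfloor/n\Big),$$

with equality on the right at integer points. Points outside $\Pi$ give no larger value of $|\Phi-\Psi|$. So $|\Phi-\Psi|$ is maximal at all integer points of $\Pi$ with a certain coordinate sum, which is $n(1-(\log2)/2)+O(1)$. At least $cn^{d-1}$ of these points are interior to $\Pi$.

Finally, independently for each $i$, let $X_i=p_i$ with probability $1-\eta$, where $\eta=1/(2n)$, and otherwise draw $X_i$ from $\Psi$. The average distribution function is $F=(1-\eta)\Phi+\eta\Psi$. With probability at least $1/2$, every $X_i$ equals $p_i$, and then $F_n-F=\eta(\Phi-\Psi)$. The observation in the preceding proof gives $T\ge cn^{d-1}$ on this event. Q.E.D.
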